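# The input dimension selected by generalized GANs and a three-halves law for penalized factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized GANs (G-GANs) multiply the source noise by a matrix $B$, place a group penalty on the rows of $B$ and an $\ell_1$ penalty on the generator, and estimate the input dimension by counting nonzero rows. We ask how large this count can be. First, we show that a cheapest representation of a rank-$r$ first layer has $O(r^{3/2}\log 2r)$ nonzero rows, whatever the width. After truncation at a small fixed fraction of the largest row norm, the worst-case count has exact order $r^{3/2}$. Second, we study global minimizers of the G-GAN objective with a Wasserstein critic, a fixed architecture and slowly vanishing penalties. For affine generators and linear images of a Gaussian or centered uniform source, the same bounds hold in terms of the minimal input dimension $d_0$. In that model, selection is consistent for $d_0\le2$ and can fail for every $d_0\ge3$. Third, for a Gaussian source and ReLU generators with one hidden layer, we construct exactly realizable targets on which at least a constant multiple of $d_0^{3/2}$ inputs are selected. This extends to any fixed depth under one further tuning condition. The lower bounds require a large enough initial dimension and width. Finally, changing one norm restores consistency in the affine model.

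## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) represents a target distribution $\mu$ as the image of a source distribution $\nu$ on $\mathbb R^d$. The smallest dimension for which this is possible is the minimal input dimension (MID) $d_0$. To estimate it, Tan, Zhou and Lin (2024) proposed G-GANs. These fit $z\mapsto g_\theta(Bz)$ with a group penalty (Yuan and Lin, 2006) on the rows $b_i$ of $B$, a depth penalty, and an $\ell_1$ penalty on $\theta$. The estimate $\hat d$ is the number of nonzero rows. The group penalty receives the largest tuning parameter, so that the input dimension should be minimized before the architecture.

However, the generated distribution depends on $B$ and the first weight matrix $A_0$ only through $A_0B$. Scale can be moved freely between the two factors, so neither penalty takes priority. An additional row of $B$ may therefore be worth keeping because it makes $A_0$ sparser, even if it is a linear combination of the other rows. This raises two questions. Does a global minimizer ever keep such rows? If so, how many can it keep?

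Earlier work on penalized factorizations covers two neighboring cases. When the columns of $A_0$ and the rows of $B$ both carry Euclidean norms, Fan et al. (2019) identify the induced penalty as a Schatten quasi-norm, and the singular value decomposition is optimal. When the induced penalty is convex, Bach, Mairal and Ponce (2008) and Haeffele and Vidal (2020) bound the number of terms by counting dimensions. That bound grows with the width, and in the convex $\ell_1$ case, one term for every row of the product is optimal. The G-GAN penalty is neither convex nor invariant under rotations of the hidden layer. We know of no earlier bound for it in terms of the rank alone.

Positive selection results are available for other procedures. Dinh and Ho (2020) select observed features in analytic networks. Qiu, Gao and Wang (2024) learn a latent dimension with a penalty on the rank itself. Nakhleh and Nowak (2025) obtain sparsest ReLU interpolants from $\ell^p$ penalties with sufficiently small $p$. For G-GANs, Theorem 3.1 of Tan, Zhou and Lin (2024) asserts selection consistency under their Assumption 3.2, which requires the set of population minimizers to be bounded. Rescaling adjacent ReLU layers shows that this assumption fails whenever some minimizer is nonconstant. Their theorem therefore leaves our questions open.

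We show that the answer is governed by the exponent $3/2$. More generally, the row penalty $\sum_i|b_i|^q$ has exponent $1+q/2$ for every $q>0$. The upper bound merges redundant rows at all scales simultaneously. The lower bound shows that random directions cannot be represented cheaply by fewer vectors. It combines the net argument of Gluskin (1981) with Gaussian estimates of the kind used by Gluskin (1989) and Rothvoss (2017). To reach ReLU generators, we construct a distribution that determines the relevant neuron directions in every one-hidden-layer network generating it, whatever its width and input dimension.

Section 2 states the factorization results, and Section 3 applies them to the G-GAN estimator. Section 4 discusses truncation and a modified penalty. Section 5 concludes. All proofs are in the supplementary material.

## 2 Theoretical results

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a matrix $V$ with at most $d$ columns, $(V,0)$ denotes $V$ padded with zeros to $d$ columns. For $0\le\tau\le1$, let
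$$
k_\tau(B)=\#\{i:\ b_i\ne0,\ |b_i|\ge\tau\max_l|b_l|\}.
$$
Thus $k_0(B)$ counts the nonzero rows.

**Definition 2.1.** Fix $q>0$. An *optimal factorization* of $T\in\mathbb R^{W\times d}$ is a minimizer of
$$
\sum_{i=1}^d|b_i|^q+\|A\|_1\quad\text{over } A\in\mathbb R^{W\times d},\ B\in\mathbb R^{d\times d}\text{ with }AB=T. \tag{1}
$$

G-GANs use $q=1$, and weight decay on $B$ corresponds to $q=2$. Tuning parameters are unnecessary in (1). For example, with $t=(\lambda_1/\lambda_3)^{1/2}$,
$$
\lambda_1\sum_i|b_i|+\lambda_3\|A\|_1=\sqrt{\lambda_1\lambda_3}\,\Big(\sum_i|tb_i|+\|A/t\|_1\Big). \tag{2}
$$

**Theorem 2.1.** *There are positive constants $c,C,\tau_0$, depending only on $q$, with the following properties.*

*(i) Every optimal factorization of a matrix of rank $r\ge1$ satisfies $k_0(B)\ge r$ and, with $1/0=\infty$,*
$$
k_\tau(B)\le C\,r^{1+q/2}\log\big(2\min\{r,1/\tau\}\big),\qquad 0\le\tau\le1.
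$$

*(ii) For every $r\ge1$ there is a matrix $V$ of full column rank, with at most $r$ columns, such that for all $d\ge r^{1+q/2}$, every optimal factorization of $(V,0)$ satisfies*
$$
k_{\tau_0}(B)\ge c\,r^{1+q/2}.
$$

For fixed $\tau\in(0,\tau_0]$, the worst-case count therefore has exact order $r^{1+q/2}$. Without truncation, the two bounds differ by one logarithm. The upper bound involves neither $W$ nor $d$. The lower bound shows that a group bridge penalty, with $q<1$, reduces the excess but does not remove it.

The next result locates the first rank at which the G-GAN penalty keeps a redundant row.

**Theorem 2.2.** *If $r\le1+1/q$, every optimal factorization of a rank-$r$ matrix has $k_0(B)=r$. For $q=1$ this range is exact. Namely, let $r\ge3$ and $d\ge r+1$, and let the rows of $V\in\mathbb R^{(r+1)\times r}$ be the vertices of a regular simplex inscribed in the unit sphere. Then every optimal factorization of $(V,0)$ has $k_0(B)>r$.*

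## 3 Generalized GANs

From now on $q=1$. Let $\sigma(x)=\max(x,0)$ and
$$
g_\theta=T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0,\qquad T_l(x)=A_lx+c_l,
$$
with $L$ hidden layers of width $W$. The case $L=0$ is an affine generator. Let $\mu_n$ and $\nu_m$ be the empirical measures of i.i.d. samples from the target and the source. We consider global minimizers $(\hat B,\hat\theta)$ of
$$
\mathcal W_1\big((g_\theta\circ B)_\#\nu_m,\mu_n\big)+\lambda_1\sum_i|b_i|+\lambda_2P(\theta)+\lambda_3\|\theta\|_1, \tag{3}
$$
where $\mathcal W_1$ is the Wasserstein distance and
$$
P(\theta)=\sum_{l=1}^{L-1}\big(\|A_l-I\|_1+\|c_l\|_1\big).
$$

This is the G-GAN objective with all 1-Lipschitz functions as critics and with no a priori bounds on $B$ or $g_\theta$. For positive tuning parameters it is continuous and coercive, so minimizers exist. Put $\hat d=k_0(\hat B)$ and $\hat d_\tau=k_\tau(\hat B)$.

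We define $d_0$ as the least $k$ for which $\mu$ is a Lipschitz image of the $k$-dimensional source. If $V$ has $r$ independent columns, the law of $(V,0)Z$ has $d_0=r$, because Lipschitz maps do not increase Hausdorff dimension.

**Assumption 3.1.** The target, $d\ge3$, $W$ and $L$ are fixed, and $m\ge n\to\infty$. The tuning parameters satisfy
$$
\lambda_1\to0,\qquad\lambda_2=o(\lambda_1),\qquad\lambda_3=o(\lambda_2),\qquad n^{-1/d}=o(\lambda_1\lambda_3).
$$

Below, *with high probability* means for every global minimizer, on an event whose probability tends to one.

**Theorem 3.1.** *Let $L=0$, and let $\nu$ be $N(0,I_d)$ or uniform on $[-1,1]^d$. Let $\mu$ be the law of $(V,0)Z$, where $Z\sim\nu$ and $V$ has full column rank $d_0\ge1$. Under Assumption 3.1, the following hold with high probability, with the constants of Theorem 2.1.*

*(i) We have $d_0\le\hat d\le Cd_0^{3/2}\log(2d_0)$. For fixed $\tau\in(0,1]$, we also have $\hat d_\tau\le Cd_0^{3/2}\log(2/\tau)$.*

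*(ii) If $d_0\le2$, then $\hat d=d_0$. If $d>d_0\ge3$ and $V$ is the simplex matrix, then $\hat d>d_0$.*

*(iii) If $V$ is the matrix in Theorem 2.1(ii), so that $d_0\le r$, and $d\ge r^{3/2}$, then $\hat d_\tau\ge cr^{3/2}$ for every fixed $\tau\in[0,\tau_0)$.*

The smallest example is familiar. Subtract the sample mean from four independent standard normal variables. Up to scale, the resulting vector is the Gaussian simplex target. It has $d_0=3$, yet with $d\ge4$ the estimator keeps at least four inputs.

Hidden layers give the generator many more ways to produce a distribution. The next theorem shows that they do not remove the excess.

**Theorem 3.2.** *There are absolute constants $c>0$ and $r_0$ with the following property. For every $r\ge r_0$, there are $N\le r^{3/2}$ and a target on $\mathbb R^{3N}$ with $d_0=r$, generated exactly from $r$ Gaussian inputs by a ReLU network with one hidden layer of width $3N$.*

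*Let $\nu=N(0,I_d)$, $d\ge N$, $W\ge3N$ and $L\ge1$, and let Assumption 3.1 hold. If $L\ge2$, assume also that $\lambda_1\lambda_3^2=o(\lambda_2^3)$. Then, for this target, with high probability,*
$$
\hat d\ge c\,d_0^{3/2}.
$$

The choice $\lambda_j=(\log n)^{-j}$ meets all our tuning conditions, as well as those in Theorem 3.1 of Tan, Zhou and Lin (2024). In both of our theorems, the fitted distribution converges to $\mu$, and the architecture contains an exact generator with $d_0$ inputs. The extra inputs are thus caused by the penalty.

The proofs also give $\hat B\to0$. Adding a fixed bound $\|B\|_\infty\le\kappa$, as in the original formulation, therefore changes neither theorem.

## 4 Implementation

The original algorithm sets small rows of $\hat B$ to zero. Since $\hat B\to0$, we have measured the threshold relative to the largest row. Theorem 3.1(iii) shows that a small relative threshold does not remove the excess: on the order of $r^{3/2}$ rows can be comparable to the largest one.

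A change in the penalty is more effective. Replace $\|A_0\|_1$ by the sum of the Euclidean norms of the columns of $A_0$. This gives the factor penalty of Fan et al. (2019).

**Proposition 4.1.** *After this replacement, every global minimizer of (3) has $\hat d=\operatorname{rank}(\hat A_0\hat B)$. In the setting of Theorem 3.1, the modified estimator satisfies $\hat d=d_0$ with high probability, for every $d_0$.*

The first assertion is the equality case of their variational formula. The second follows from our analysis of the estimator.

## 5 Conclusion

The G-GAN penalty selects the rows of a cheapest factorization of the first layer. After truncation at a small fixed relative threshold, their number has worst-case order $r^{3/2}$ at rank $r$. This determines the worst-case behavior of the estimator in the affine model, and the lower bound on $\hat d$ persists for ReLU generators.

Three questions remain open. We do not know whether the logarithm in the untruncated bound is necessary. For ReLU generators, we have not proved an upper bound on $\hat d$ in terms of $d_0$. Finally, our results concern global minimizers with a fixed architecture, so they do not determine what stochastic gradient training selects.

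## Supplementary material

### A Reduction to rank-one expansions

Put $p=q/(1+q)$ and $\rho=1+q/2=(1-p/2)/(1-p)$. An *expansion* of $T$ is a representation
$$
T=\sum_i a_ie_i^\top,\qquad |e_i|=1,\quad a_i\ne0.
$$
Its *weights* are $s_i=\|a_i\|_1$, and its *cost* is $\sum_is_i^p$. We also write
$$
w_i=s_i^{1-p},\qquad u_i=w_ie_i,
$$
so that $s_i^p=s_i/w_i=w_i^q$.

We use the standard balancing of factors. The function $x^q+s/x$ is minimized at $x=(s/q)^{1-p}$, and its minimum is a constant times $s^p$. Hence optimal factorizations correspond to expansions of least cost among those with at most $d$ terms. The nonzero rows of $B$ are a common multiple of the vectors $u_i$.

In such an expansion, every $e_i$ lies in the row space of $T$, since otherwise projecting onto that space would lower the cost. The $e_i$ span the row space, so there are at least $r$ terms. We identify the row space with $\mathbb R^r$.

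Choose a set $I$ of $r$ indices maximizing $|\det(u_i)_{i\in I}|$, and let $U$ have these $u_i$ as columns. Cramer's rule gives
$$
\|U^{-1}u_j\|_\infty\le1\quad\text{for every }j. \tag{4}
$$

We can *absorb* part of a term $j\notin I$ into the terms indexed by $I$. If $y=U\gamma$, then
$$
w_j^{-1}a_jy^\top=\sum_{i\in I}(\gamma_iw_i/w_j)\,a_je_i^\top.
$$
Adding these matrices to the corresponding terms raises $s_i$ by at most $|\gamma_i|w_is_j^p$. Since $(s_i+x)^p<s_i^p+px/w_i$ for $x>0$, the cost increases by at most
$$
p\,\|U^{-1}y\|_1\,s_j^p, \tag{5}
$$
and by strictly less if $y\ne0$. These bounds add when several terms are absorbed at once.

### B Proof of Theorem 2.1(i)

Constants in this section depend only on $q$. For an integer $t$, put $\bar s_t=2^{(t+1)/(1-p)}$. If $w_j\in[2^t,2^{t+1})$, then
$$
s_j\le\bar s_t,\qquad s_j^p\ge2^{-q}\bar s_t^{\,p}.
$$

**The truncated count.** Suppose $n\ge r$ terms have $w_j\in[2^t,2^{t+1})$. Expand their sum in a uniformly random orthonormal basis. This replaces them by at most $r$ terms. Each basis vector $e$ satisfies $\mathbb E|\langle e_j,e\rangle|\le r^{-1/2}$. Optimality and Jensen's inequality give
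$$
2^{-q}n\bar s_t^{\,p}\le r\big(n\bar s_t/\sqrt r\big)^p,
$$
so $n\le Cr^\rho$. This bound is trivial for $n<r$. The rows counted by $k_\tau$ occupy at most $C\log(2/\tau)$ dyadic intervals. Hence $k_\tau\le Cr^\rho\log(2/\tau)$.

**The full count.** Let
$$
S_t=\{j\notin I:2^t\le w_j<2^{t+1}\},\qquad n_t=|S_t|.
$$
Put $R=2r$, $\varepsilon=(1-p)2^{-q-1}$ and $\vartheta=(\varepsilon/r)^{1/p}$. Decompose $\mathbb R^r$ into the spectral subspaces $E_h$ of $(UU^\top)^{1/2}$ corresponding to the intervals $[R^h,R^{h+1})$, $h\in\mathbb Z$. For a given $t$, call $E_h$

- *high* if $R^h\ge2^{t+1}\sqrt r$;
- *low* if $\sqrt r\,R^{h+1}\le2^t\vartheta$;
- *active* otherwise.

The active values of $R^h/2^t$ lie in an interval whose endpoints have ratio $2rR/\vartheta\le R^C$. Thus each $t$ has at most $C$ active subspaces, and each subspace is active for at most $C\log(2r)$ values of $t$. If $r_t$ is the total active dimension for $t$, then
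$$
\sum_t r_t^\rho\le r^{\rho-1}\sum_tr_t\le Cr^\rho\log(2r). \tag{6}
$$

Choose a uniformly random orthonormal basis in each $E_h$, the same for all $t$. We estimate the cost of removing a class $S_t$ and redistributing its three components.

*High components.* For $j\in S_t$, let $y_j$ be the projection of $u_j$ onto the high subspaces. Then
$$
\|U^{-1}y_j\|_1\le\sqrt r\,|U^{-1}y_j|\le1.
$$
By (5), deleting the class and absorbing these components saves at least
$$
(1-p)\sum_{j\in S_t}s_j^p\ge2\varepsilon n_t\bar s_t^{\,p}.
$$

*Low components.* For a basis vector $e$ of a low subspace $E_h$, (4) gives $|\langle u_j,e\rangle|\le\sqrt r\,R^{h+1}$. Hence $|\langle e_j,e\rangle|\le\vartheta$. Expanding the low components in the chosen basis costs at most
$$
r(n_t\bar s_t\vartheta)^p\le\varepsilon n_t\bar s_t^{\,p}.
$$

*Active components.* The computation used for the truncated count applies in each active subspace. Expanding the active components therefore has expected cost at most
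$$
C_1r_t^{1-p/2}n_t^p\bar s_t^{\,p}.
$$

Call $S_t$ *crowded* if $\varepsilon n_t^{1-p}>C_1r_t^{1-p/2}$. For a crowded class, the expected net saving is positive.

Suppose the crowded classes contain at least $r$ terms in total. Remove all of them, and merge the new terms that use the same basis vector. Merging does not increase the cost, because $x^p$ is subadditive. At most $r$ new terms remain, so the expansion still has at most $d$ terms. Its expected cost is smaller, which is a contradiction.

The crowded classes therefore contain fewer than $r$ terms. Every other class has $n_t\le Cr_t^\rho$. By (6),
$$
k_0\le2r+Cr^\rho\log(2r).\qquad\square
$$

### C Proofs of Theorems 2.1(ii) and 2.2

Write $\operatorname{aconv}(x_i)$ for the set of sums $\sum_i\gamma_ix_i$ with $\sum_i|\gamma_i|\le1$.

**Lemma C.1.** *For $q>0$ and $K\ge1$, there are $\varepsilon,\eta\in(0,1)$ such that the following holds for all large $r$, with $N=\lfloor\varepsilon r^{1+q/2}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^r$, any $r$ of them independent, with this property. If a finite or countable family $(x_i)$ satisfies*
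$$
\sum_i|x_i|^q\le KN,\qquad\#\{j:v_j\in\operatorname{aconv}(x_i)\}\ge N/2,
$$
*then more than $\eta N$ of the $x_i$ have norm at least $1/4$.*

*Proof.* We use two facts about $G\sim N(0,I_r/r)$. Šidák's inequality (1967) states that the probability of a finite intersection of symmetric slabs is at least the product of their probabilities. Gaussian concentration (Maurey, 1991) gives, for closed $\mathcal P$,
$$
\mathbb P(G\in\mathcal P)\,\mathbb P\big(\operatorname{dist}(G,\mathcal P)>t\big)\le e^{-rt^2/4}. \tag{7}
$$

*A fixed family.* Fix a finite family $(y_i)$ with $\sum|y_i|^q\le2^qKN$, and put
$$
\mathcal P=\{z:|\langle z,y_i\rangle|\le1/4\text{ for all }i\}.
$$
A standard normal variable $\xi$ satisfies $-\log\mathbb P(|\xi|\le1/x)\le C_qx^q$ for all $x>0$. Indeed, the left side vanishes faster than every power at zero and grows logarithmically at infinity. For small $\varepsilon$, Šidák's inequality therefore gives
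$$
\mathbb P(G\in\mathcal P)\ge\exp\Big(-C_q\sum_i(4|y_i|/\sqrt r)^q\Big)\ge e^{-r/512}.
$$

Let $v=G/|G|$. Apply (7) with $t=1/8$, together with concentration of $|G|$ around 1. With probability at least $1-e^{-c_1r}$, some $z\in\mathcal P$ has $|z-v|\le1/4$. Here $c_1>0$ is absolute and $r$ is large.

On this event, $v$ is not within $1/4$ of $\operatorname{aconv}(y_i)$. Otherwise we would have
$$
\tfrac34\le\langle z,v\rangle\le\tfrac14+\tfrac54\cdot\tfrac14,
$$
which is false. Now take $v_1,\dots,v_N$ independent and uniform on the sphere. The probability that at least half are within $1/4$ of $\operatorname{aconv}(y_i)$ is at most
$$
2^Ne^{-c_1rN/2}. \tag{8}
$$

*A union bound.* Let $\Lambda$ be a maximal $1/4$-separated subset of $\mathbb R^r$ containing zero. It has at most $(9R)^r$ points of norm at most $R$, for $R\ge1$. Put $k=\lfloor\eta N\rfloor$, and consider all $(y_i)\in\Lambda^k$ with $\sum|y_i|^q\le2^qKN$.

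The integers $R_i=\lfloor|y_i|\rfloor+1$ satisfy $\sum R_i^q\le K'N$, where $K'$ depends only on $q$ and $K$. There are $e^{O(N\log r)}$ choices of these integers. For each choice, the arithmetic–geometric mean inequality bounds the number of tuples by
$$
\prod_i(9R_i)^r\le\big(9(K'N/k)^{1/q}\big)^{kr}\le e^{c_1rN/4},
$$
provided that $\eta$ is small and $r$ is large. By (8), we can fix $v_1,\dots,v_N$ so that no such tuple has half of the $v_j$ within $1/4$ of its hull. The independence requirement holds almost surely.

Finally, suppose $(x_i)$ violates the conclusion. Replace each $x_i$ of norm below $1/4$ by zero. Replace each other $x_i$ by a point $y_i\in\Lambda$ within $1/4$, so that $|y_i|\le2|x_i|$. Every point of the hull moves by at most $1/4$. After padding with zeros, we obtain one of the excluded tuples. $\square$

**Proof of Theorem 2.1(ii).** By decreasing $c$, we may assume that $r$ is large. Apply Lemma C.1 with $K=2\cdot4^q$, and let $F$ have rows $v_j$. Put
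$$
H=4/\eta,\qquad f(s)=\min\{s^p,(s^p+H)/2\}.
$$
The function $f$ is continuous and increasing, and $s^p/2\le f(s)\le s^p$. Moreover, $f(s)=s^p$ exactly when $s^p\le H$.

Minimize $\sum f(s_i)$ over all finite or countable expansions of $F$. Using one term for each row shows that the infimum is at most $N$. It is attained. Indeed, in a minimizing sequence with values at most $N$, the weights in decreasing order satisfy $s_i\le(2N/i)^{1/p}$. This bound is summable, so a diagonal subsequence, dominated convergence and Fatou's lemma give a minimizer.

For this minimizer, write $a_{ji}$ for the entries of $a_i$. Then
$$
v_j=\sum_i\frac{a_{ji}}{w_i}u_i,\qquad\sum_{j,i}\frac{|a_{ji}|}{w_i}=\sum_i|u_i|^q=\sum_is_i^p\le2N.
$$
At least half of the $v_j$ therefore lie in $\operatorname{aconv}(4u_i)$. By Lemma C.1, more than $\eta N$ terms have $w_i\ge1/16$. At most $\eta N/2$ terms have $s_i^p>H$. Choose a set $S$ of $\lceil\eta N/2\rceil$ terms with $w_i\ge1/16$ and $s_i^p\le H$.

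Let $V$ have rows $s_ie_i$, $i\in S$, and put $J=\sum_{i\in S}s_i^p$. The matrix $Q$ with columns $a_i/s_i$ is an $\ell_1$ contraction, and
$$
QV=\sum_{i\in S}a_ie_i^\top.
$$
Any expansion of $V$ can thus be multiplied by $Q$ and substituted for the terms in $S$. By minimality, its weights $s_l'$ satisfy $\sum_lf(s_l')\ge J$.

Now take an optimal factorization of $(V,0)$, with weights $s'_l$ and $w'_l=(s'_l)^{1-p}$. Since $d\ge|S|$, one term for each row is allowed, and so $\sum_l(s_l')^p\le J$. The two inequalities force $(s_l')^p\le H$ for every $l$. Equivalently, $w_l'\le H^{1/q}$.

The triangle inequality, applied to each row of $V$, gives
$$
\sum_ls_l'\ge\sum_{i\in S}s_i\ge J/16.
$$
Terms with $w_l'<1/32$ contribute at most $J/32$ to the left side. Every term contributes at most $H^{1/p}$. Hence at least $J/(32H^{1/p})$ terms have $w_l'\ge1/32$.

Since $J\ge16^{-q}|S|$, this proves the bound with $\tau_0=H^{-1/q}/32$. Writing $V$ in orthonormal coordinates on its row space gives full column rank. $\square$

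**Proof of Theorem 2.2.** Let $r\le1/p=1+1/q$, and suppose there is a term $j\notin I$. Absorb it entirely by taking $y=u_j$. By (4) and (5), this costs strictly less than $prs_j^p\le s_j^p$. Deleting the term saves $s_j^p$, contradicting optimality.

Now let $q=1$, and let $V$ be the simplex matrix. One term for each row costs $r+1$. An expansion with $r$ terms has the form $V=AE$, where $E$ is invertible with unit rows. Thus $|\det E|\le1$, and each column of $A$ sums to zero.

Each $a_i$ is therefore $s_i/2$ times a convex combination of differences of two coordinate vectors. Let a prime denote deletion of the last row. Incidence matrices of directed graphs have all minors in $\{0,\pm1\}$, so multilinearity gives
$$
\prod_i\frac{s_i}2\ge|\det A'|\ge|\det V'|=(1+1/r)^{r/2}(r+1)^{-1/2}.
$$
By the arithmetic–geometric mean inequality,
$$
\sum_i\sqrt{s_i}\ge r\sqrt2\,(1+1/r)^{1/4}(r+1)^{-1/(4r)}.
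$$
For $r=3$, the right side is $3^{3/4}2^{5/6}$, which exceeds 4 because $3^9>2^{14}$. For $r\ge4$, it is at least $r\sqrt2\,5^{-1/16}>5r/4\ge r+1$. No expansion with $r$ terms is optimal. $\square$

### D Proofs of Theorem 3.1 and Proposition 4.1

For a distribution on $\mathbb R^d$, $d\ge3$, with all moments finite, the expected $\mathcal W_1$ error of an $n$-point empirical measure is $O(n^{-1/d})$ (Fournier and Guillin, 2015, Theorem 1). All our targets are Lipschitz images of $\nu$. We can therefore choose a deterministic $\delta_n=o(\lambda_1\lambda_3)$ such that
$$
\mathcal W_1(\mu_n,\mu)+\mathcal W_1(\nu_m,\nu)\le\delta_n \tag{9}
$$
with probability tending to one. The remaining arguments are deterministic on this event.

**Lemma D.1.** *In the setting of Theorem 3.1, take any sequence of samples satisfying (9), with $n\to\infty$, and corresponding minimizers. Along a subsequence, $(\lambda_1/\lambda_3)^{1/2}\hat B$ converges to a matrix $B_\infty$, and eventually $\hat d=k_0(B_\infty)$. Up to an orthogonal factor on the right, $B_\infty$ is the second factor in an optimal factorization of $(V,0)$. The same holds if any fixed norm replaces the $\ell_1$ norm on the columns in (1) and (3).*

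*Proof.* Constants here may depend on $V$, $d$ and the column norm. Put $\lambda=2\sqrt{\lambda_1\lambda_3}$. Write $\hat T=\hat A_0\hat B=\sum a_ie_i^\top$, with one term for each nonzero row. By (2) and balancing, the penalty on the two factors is $\lambda\hat J$, where $\hat J=\sum\sqrt{s_i}$.

Let $J_0$ be the optimal expansion cost of $(V,0)$. Let $\ell$ be the $\mathcal W_1$ distance from the fitted population distribution to $\mu$. Comparison with an optimal exact generator first gives $\hat J\le J_0+o(1)$. Thus $\hat T$ is bounded, and the same comparison together with (9) gives
$$
\ell+\lambda\hat J\le\lambda J_0+C\delta_n. \tag{10}
$$
In particular, $\ell\to0$.

Comparing means gives $|\hat c_0|\le\ell$. We also have
$$
\|\hat T\hat T^\top-VV^\top\|\le C\ell. \tag{11}
$$
For the Gaussian source, this follows by testing with $x\mapsto|\langle e,x\rangle|$ for unit vectors $e$. For the uniform source, test with $\langle e,x\rangle^2$, which is Lipschitz on a fixed ball containing both supports.

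We next exclude small terms. Fix a small $s_0>0$, and put
$$
S=\{i:s_i\le s_0\},\qquad T'=\sum_{i\notin S}a_ie_i^\top,\qquad\zeta=\ell+\sum_{i\in S}s_i.
$$
Then $T'T'^\top=VV^\top+O(\zeta)$. Let $V^+$ be the pseudoinverse of $V$, and set $Y=V^+T'$ and $V_1=T'Y^\top$. We have
$$
YY^\top=I+O(\zeta),\qquad V_1=V+O(\zeta).
$$
Since $\zeta\le\ell+ds_0$ is small, $V_1$ has full column rank. The matrix $Q=I+(V-V_1)V_1^+$ satisfies $Q=I+O(\zeta)$ and $QV_1=V$. Hence
$$
V=\sum_{i\notin S}(Qa_i)(Ye_i)^\top.
$$
For sufficiently small $s_0$, it follows that
$$
J_0\le(1+C\zeta)\sum_{i\notin S}\sqrt{s_i}\le\hat J-\tfrac12\sum_{i\in S}\sqrt{s_i}+C\ell.
$$
Substituting into (10) and using $\lambda\to0$ gives
$$
\lambda\sum_{i\in S}\sqrt{s_i}\le C\delta_n. \tag{12}
$$

On the other hand, deleting term $i$ saves $\lambda\sqrt{s_i}$ and raises the empirical loss by at most $Cs_i$. Optimality therefore gives $\sqrt{s_i}\ge\lambda/C$ for every term. Since $\delta_n=o(\lambda^2)$, (12) forces $S$ to be empty for large $n$.

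All weights are now bounded above and away from zero. Along a subsequence, the number of terms is constant and every term converges. The limit is an expansion of a matrix $T_\infty$, with cost at most $J_0$. By (11), $T_\infty T_\infty^\top=VV^\top$, so $T_\infty=(V,0)O$ for an orthogonal $O$. Right multiplication by $O$ preserves costs, so the limiting expansion is optimal. The nonzero rows of $(\lambda_1/\lambda_3)^{1/2}\hat B$ are $\sqrt{s_i}\,e_i$, which completes the proof. $\square$

**Proof of Theorem 3.1.** Suppose one of the conclusions fails for infinitely many $n$ on samples satisfying (9). Apply Lemma D.1 to those minimizers. Along the subsequence, for $\tau<\tau'$, eventually
$$
\hat d=k_0(B_\infty),\qquad k_{\tau'}(B_\infty)\le\hat d_\tau\le k_\tau(B_\infty).
$$
Theorems 2.1 and 2.2 give a contradiction. $\square$

**Proof of Proposition 4.1.** The weights are now $s_i=|a_i|$. Order them decreasingly, and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values of the product. Best low-rank approximation in nuclear norm gives
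$$
\sum_{l>h}\sigma_l\le\sum_{i>h}s_i\quad\text{for every }h\ge0.
$$
Taking $h=\#\{i:s_i>t\}$ yields
$$
\sum_l\min(\sigma_l,t)\le\sum_i\min(s_i,t).
$$
If there are more than $r$ terms, this is strict for all small $t>0$. Integrating against $t^{-3/2}dt$ then gives $\sum\sqrt{\sigma_l}<\sum\sqrt{s_i}$, so the singular value decomposition is cheaper. Every optimal expansion thus has exactly $r$ terms. The second assertion follows from Lemma D.1. $\square$

### E Proof of Theorem 3.2

Take $v_1,\dots,v_N$ from Lemma C.1 with $q=1$ and $K=1372$. Choose $r_0\ge2$ large enough that $N\ge r+1$. For $Z'\sim N(0,I_r)$, put $Y_j=\langle v_j,Z'\rangle$. Let $\mu$ be the law of
$$
X=\big(\sigma(Y_j),\ \sigma(-Y_j),\ \sigma(Y_j-1)\big)_{j\le N}.
$$
This is the output of a ReLU network with $r$ inputs and width $3N$. Since $Z'$ is a linear function of $X$, its MID is $r$.

Call a function *shallow* if it is an affine function plus a finite linear combination of ReLUs of affine functions. Across any hyperplane, the normal derivative of a shallow function has a constant jump, away from finitely many lower-dimensional intersections.

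**Lemma E.1.** *Suppose $g=(g_{j1},g_{j2},g_{j3})_{j\le N}$ has shallow coordinates and $g(Z)\sim\mu$ for $Z\sim N(0,I_d)$. Then there are unit vectors $n_j\in\mathbb R^d$ such that*
$$
\langle n_j,n_k\rangle=\langle v_j,v_k\rangle\quad\text{for all }j,k,
$$
*and the jump of $g_{j1}$ across $n_j^\perp$ is at least 1.*

*Proof.* Put $\phi_j=g_{j1}-g_{j2}$, so that $(\phi_j(Z))_j$ has the law of $(Y_j)_j$. By continuity and full support of $Z$,
$$
(g_{j1},g_{j2},g_{j3})=\big(\sigma(\phi_j),\sigma(-\phi_j),\sigma(\phi_j-1)\big)
$$
everywhere. For the same reason, every linear relation among the $v_j$ holds among the $\phi_j$. For $a\in\{0,1\}$, both functions $\sigma(\pm(\phi_j-a))$ are shallow. Let $\mathcal H_{j,a}$ be the finite set of hyperplanes across which both have a nonzero jump.

*Step 1: the crossings lie on parallel hyperplanes.* We have $\phi_j=a$ on every $H\in\mathcal H_{j,a}$. Otherwise one of the two functions would vanish near a point of $H$, and its jump would be zero.

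Consider the arrangement of all kink hyperplanes of these two functions. On each open cell both are affine. Since $\{\phi_j=a\}$ is null, $\phi_j-a$ has a strict constant sign on each cell. If two cells with opposite signs share a facet, both functions jump there, so the facet lies in a member of $\mathcal H_{j,a}$. Consequently, $\phi_j-a$ has an almost everywhere constant sign on each component of the complement of $\bigcup\mathcal H_{j,a}$.

Both $\mathcal H_{j,0}$ and $\mathcal H_{j,1}$ are therefore nonempty. Every member of the first is disjoint from every member of the second. All these hyperplanes thus have a common unit normal $n_j$.

Write the members of $\mathcal H_{j,0}$ as $\{\langle n_j,z\rangle=x\}$, with $x$ in a finite set $E_j$. The sign of $\phi_j$ changes across each of them, since both $\sigma(\phi_j)$ and $\sigma(-\phi_j)$ jump there.

*Step 2: any $r$ normals are independent.* Since $\phi_j$ is Lipschitz and vanishes on a hyperplane with normal $n_j$,
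$$
|\phi_j(z)|\le C(1+|\langle n_j,z\rangle|). \tag{13}
$$
Also, $\phi_j$ is unbounded above and below. On the two outer half-spaces determined by $\mathcal H_{j,0}\cup\mathcal H_{j,1}$, we must therefore have $\phi_j\ge1$ on one and $\phi_j\le0$ on the other. Hence $\langle n_j,z\rangle$ is bounded on $\{0<\phi_j<1\}$.

Suppose $n_{j_r}$ lies in the span of $n_{j_1},\dots,n_{j_{r-1}}$, with distinct indices. By (13), $\phi_{j_r}$ is then bounded on the set where the other $r-1$ functions lie in $(0,1)$. This is impossible, because their joint law is a nondegenerate Gaussian.

*Step 3: each $E_j$ has one element.* Take distinct indices $j_0,\dots,j_r$ and numbers $x_l\in E_{j_l}$ for $1\le l\le r$. Consider the affine subspace
$$
\Lambda=\{z:\langle n_{j_l},z\rangle=x_l,\ 1\le l\le r\}.
$$
Near every point of $\Lambda$, the functions $\phi_{j_1},\dots,\phi_{j_r}$ take all $2^r$ strict sign patterns. Since $\phi_{j_0}$ is a nontrivial linear combination of them, it takes both signs in every neighborhood of that point. Step 1 gives $\Lambda\subset\bigcup\mathcal H_{j_0,0}$.

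It follows that $\langle n_{j_0},\cdot\rangle$ is constant on $\Lambda$, so $n_{j_0}=\sum_{l=1}^r\gamma_ln_{j_l}$. Every $\gamma_l$ is nonzero by Step 2. As the $x_l$ were arbitrary,
$$
E_{j_0}\supset\gamma_1E_{j_1}+\dots+\gamma_rE_{j_r}.
$$
Finite nonempty sets of real numbers satisfy $|E+E'|\ge|E|+|E'|-1$. Therefore
$$
|E_{j_0}|-1\ge\sum_{l=1}^r(|E_{j_l}|-1).
$$
Sum this inequality over the $r+1$ choices of the distinguished index. Since $r\ge2$, all the sets are singletons.

*Step 4: angles and jumps.* Up to a null set, $\{\phi_j>0\}$ is now a half-space. Its Gaussian measure is $1/2$, so after orienting $n_j$ it is $\{\langle n_j,z\rangle>0\}$.

Two jointly Gaussian standard normal variables with correlation $t$ are both positive with probability $1/4+(\arcsin t)/(2\pi)$. Comparing these probabilities gives $\langle n_j,n_k\rangle=\langle v_j,v_k\rangle$. This way of recovering angles is also used by Wu, Dimakis and Sanghavi (2019).

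Let $\kappa_j>0$ be the jump of $g_{j1}$ across $n_j^\perp$. For almost every $y\in n_j^\perp$, we have $\phi_j(y+xn_j)=\kappa_jx$ for all small $x>0$. Fubini's theorem and Fatou's lemma give
$$
\frac1{\sqrt{2\pi}}=\lim_{t\downarrow0}\frac{\mathbb P(0<\phi_j(Z)<t)}t\ge\frac1{\kappa_j\sqrt{2\pi}}.
$$
Hence $\kappa_j\ge1$. $\square$

We now prove the theorem. Take any sequence of samples satisfying (9), with $n\to\infty$, and corresponding minimizers. Put $\lambda=(\lambda_1\lambda_3^2)^{1/3}$. Then $\lambda\to0$ and $\lambda_3+\delta_n=o(\lambda)$.

**Normalization.** Set
$$
B=(\lambda_1/\lambda)\hat B,\qquad A_0=(\lambda_3/\lambda)\hat A_0,\qquad A_L=(\lambda_3/\lambda)\hat A_L,
$$
and multiply all hidden biases by $\lambda/\lambda_3$. By positive homogeneity, the generated function $g_n$ is unchanged. The penalty on the original three matrices equals $\lambda$ times
$$
J=\sum_i|b_i|+\|A_0\|_1+\|A_L\|_1.
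$$

There is an exact generator with $J=7N$. Its nonzero rows of $B$ are the vectors $(v_j,0)$, its two outer matrices each have $3N$ entries equal to $\pm1$, and its middle layers are identities. After reversing the normalization, its objective value is at most $7N\lambda+O(\lambda_3+\delta_n)$.

The minimizers therefore have $J\le7N+o(1)$ and empirical loss tending to zero. If $L\ge2$, they also have $P(\hat\theta)=O(\lambda/\lambda_2)=o(1)$. Thus $g_n$ and its hidden states are uniformly Lipschitz, and (9) gives $\mathcal W_1(g_{n\#}\nu,\mu)\to0$.

**Passage to the limit.** Write the hidden recursion as
$$
x_{l+1}(z)=\sigma\big(x_l(z)+c_l'+(A_l-I)(x_l(z)-x_l(0))\big),
$$
where $c_l'=c_l+(A_l-I)x_l(0)$. Dropping the last summand in every middle layer changes the output by $o(1)|z|$.

After this change, hidden coordinate $h$ equals $\max(\langle t_h,z\rangle,\beta_h)$ plus a constant, where $t_h$ is row $h$ of $A_0B$. Let $\alpha_h$ be column $h$ of $A_L$, and put
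$$
\psi_\beta(x)=\max(x,\beta)-\max(0,\beta),
$$
with $\psi_{-\infty}(x)=x$ and $\psi_{+\infty}=0$. Then
$$
g_n(z)=g_n(0)+\sum_{h=1}^W\alpha_h\psi_{\beta_h}(\langle t_h,z\rangle)+o(1)|z|.
$$

The vectors $g_n(0)$ are bounded, since the means converge and the Lipschitz constants are bounded. Pass to a subsequence along which $g_n(0)$, $B$, $A_0$ and $A_L$ converge, and each $\beta_h$ converges in $[-\infty,\infty]$. Use the same symbols for the limits. The limiting generator has shallow coordinates, generates $\mu$, and has $J\le7N$.

**Counting rows.** Apply Lemma E.1 to the limit. Let $\mathcal N_j$ consist of the neurons with $\beta_h=0$ and $t_h$ a nonzero multiple of $n_j$. These sets are disjoint. The bound on the jump gives
$$
\sum_{h\in\mathcal N_j}\|\alpha_h\|_1|t_h|\ge1.
$$
Since $J\le7N$, at least half of the indices $j$ satisfy
$$
\sum_{h\in\mathcal N_j}\Big(\|\alpha_h\|_1+\sum_i|(A_0)_{hi}|\Big)\le14.
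$$
For each such $j$, some $h\in\mathcal N_j$ has $|t_h|\ge1/14$. Also, $t_h\in\operatorname{aconv}(14b_i)$. Hence $n_j\in\operatorname{aconv}(196b_i)$.

The equality of Gram matrices provides a linear contraction $O:\mathbb R^d\to\mathbb R^r$ with $On_j=v_j$ for all $j$. The vectors $x_i=196\,Ob_i$ satisfy $\sum|x_i|\le1372N$, and their hull contains at least half of the $v_j$. By Lemma C.1, more than $\eta N$ rows of the limiting $B$ are nonzero. Those rows of $\hat B$ are eventually nonzero along the subsequence.

Thus no sequence of minimizers on the events (9) can have $\hat d\le\eta N$ infinitely often. Since $N=\lfloor\varepsilon r^{3/2}\rfloor$, the theorem follows. $\square$
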